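# A computable restriction of cuts, and undecidability of provability, for cyclic proofs with unary predicates and one unary function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oda and Kimura showed that the cyclic proof system $\mathrm{CLKID}^\omega$ needs the cut rule even in a language with only constants, unary predicates and one unary function symbol. They asked whether cut formulas can be confined to a restricted search space without losing provability.

This paper shows that they can in every such language, for arbitrary inductive definitions and arbitrary first-order sequents. From a sequent and the definitions one can compute a finite set of formulas whose substitution instances suffice as cut formulas. For quantifier-free sequents, atomic cuts suffice. We also show that, for one fixed language of this kind and one fixed set of definitions, provability is undecidable, although validity is decidable by Rabin's theorem. The undecidability holds with cuts, without cuts, and under every restriction of cuts.

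## 1. Introduction

An inductive predicate is the least predicate closed under a finite list of productions. For example, the productions

$$\Rightarrow \mathrm{TeF}(\mathsf e),\qquad \mathrm{TeF}(fx)\Rightarrow \mathrm{TeF}(x),\qquad \Rightarrow \mathrm{FsT}(\mathsf s),\qquad \mathrm{FsT}(x)\Rightarrow \mathrm{FsT}(fx)$$

define the elements that reach $\mathsf e$ by iterating $f$, and the elements reached from $\mathsf s$. The cyclic proof system $\mathrm{CLKID}^\omega$ of Brotherston and Simpson [2] reasons about such predicates by unfolding them and returning to earlier sequents. A prover therefore does not have to guess induction hypotheses. It may still have to guess cut formulas.

Cuts can be eliminated in the propositional version of the system [7], but not in general [8]. Oda and Kimura [9] showed that even $\mathrm{TeF}(\mathsf s)\vdash\mathrm{FsT}(\mathsf e)$ needs a cut. Their language has only constants, unary predicates and one unary function symbol. We call such languages *monadic*.

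Less is known about restricting cuts. For symbolic heaps, provability is lost if cuts are limited to formulas presumable from the goal [13]. In cyclic arithmetic, bounding the quantifier complexity of proofs gives a hierarchy corresponding to the fragments of Peano arithmetic [4]. Oda and Kimura asked whether cuts admit a restriction with a small search space that preserves provability.

Monadic languages are a natural place to look, because validity in them is decidable [10]. Two questions arise.

- Can we compute from the goal a finite stock of cut formulas that preserves provability?
- Does this, or any other restriction of cuts, make provability decidable?

This paper answers the first question positively for all monadic languages, with cut formulas counted up to substitution (Theorem 6). The stock is very large in general, but consists of atoms when the goal is quantifier-free. The answer to the second question is negative already for one fixed monadic language and definition set (Theorem 16). In particular, the system is incomplete there, so the first result cannot be obtained from a completeness theorem for the standard semantics.

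The first proof combines a Henkin construction in the style of model-theoretic forcing [6] with quantifier elimination in an enlarged structure. Durand and Olive [5] gave a related quantifier elimination for one unary function. The second proof uses the observation of [8, 9] that a cyclic proof forgets how distant elements are connected. We show that the global trace condition can then compare two words, as in Post's correspondence problem. Unprovability is shown with a non-standard structure, as Berardi and Tatsuta [1] did for explicit induction.

Section 2 introduces monadic languages, and Section 3 recalls the proof system. Section 4 proves the restriction theorem, and Section 5 the undecidability theorem. Section 6 concludes.

## 2. Monadic languages

A *monadic language* has equality, finitely many constants, finitely many unary predicate symbols (ordinary or inductive), and one unary function symbol $f$. A term has the form $f^ix$ or $f^ic$, and $i$ is its *depth*. Formulas are first-order formulas.

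A *production* has the form $R_1(u_1),\dots,R_k(u_k)\Rightarrow P(u)$, where $P$ is inductive. An *inductive definition set* $\Phi$ is a finite set of productions. A *sequent* $\Gamma\vdash\Delta$ is a pair of finite sets of formulas.

A *structure* may interpret the inductive predicates arbitrarily. It is *closed* if it satisfies the productions as implications, and *standard* if the inductive predicates are the least ones that do so. A sequent *holds in* a structure if no assignment falsifies it. It is *valid* if it holds in all standard structures. We call $b$ a *child* of $a$ if $fb=a$.

**Definition 1 (Type).** Fix $t\ge1$. The *$0$-type* of an element records which of the formulas

$$R(f^ix)\ \ (0\le i\le t),\qquad x=c,\qquad f^ix=x\ \ (1\le i\le t)$$

it satisfies. Its *$(k+1)$-type* records its $k$-type and, for each $k$-type $\mu$, the number of its children of type $\mu$, counted up to $t$.

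We identify a type with its defining formula. A count $j>0$ contributes the conjunct "there are distinct children $y_1,\dots,y_j$ of type $\mu$". A count $j<t$ contributes the negation of that conjunct for $j+1$. We write $\mathcal C_t$ for the finite, computable set of all $k$-types with $k\le t$.

The following Hanf-style lemma is proved in Appendix A.

**Lemma 2 (Locality).** From a formula $\varphi(\bar x)$ one can compute $t_\varphi$ such that the following holds for all $t\ge t_\varphi$. Let every $t$-type have the same number of realizations in $M$ and $N$, counted up to $t$. Suppose that, for all $k,l$ and all $i,j\le t$,

1. $f^ia_k$ and $f^ib_k$ have the same $t$-type, and
2. $f^ia_k=f^ja_l$ if and only if $f^ib_k=f^jb_l$.

Then $M\models\varphi(\bar a)$ if and only if $N\models\varphi(\bar b)$.

## 3. The cyclic proof system $\mathrm{CLKID}^\omega$

### 3.1 Inference rules and proofs

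The system [2] has the logical rules of LK, together with (Axiom), (Weak), (Subst), (Cut), (=R) and (=L). The rule (=L) rewrites selected occurrences of terms by an equation in the antecedent. As in [9], it may keep that equation.

Each production gives a right rule, which derives an instance of its conclusion from the corresponding instances of its assumptions. The rule (Case) derives $\Gamma,P(w)\vdash\Delta$ from the sequents

$$\Gamma,\ w=u,\ R_1(u_1),\dots,R_k(u_k)\vdash\Delta,$$

one for each production for $P$, written with fresh variables. The set $\Gamma$ may contain $P(w)$, so an atom can be unfolded and also kept.

A *trace* follows an inductive atom in the antecedents along a path. The atom is changed accordingly at (Subst) and (=L). At (Case), the trace may pass from the principal formula to an inductive $R_i(u_i)$, and it then *progresses*. Otherwise the atom is unchanged.

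The *global trace condition* says that every infinite path has a tail with an infinitely progressing trace. A *proof* is a finite derivation tree with links from buds to companions, whose tree-unfolding satisfies this condition. A *proof from $\mathcal A$* may also use the sequents in $\mathcal A$ as axioms.

### 3.2 Three standard lemmas

**Lemma 3 (Local soundness).** In a closed structure, let $\rho$ falsify the conclusion of an inference other than (Case). Then some assignment $\rho'$ falsifies one of its assumptions, and $\rho'(u')=\rho(u)$ whenever a trace steps from $P(u)$ to $P(u')$.

*Proof.* For (Subst), compose $\rho$ with the substitution. For an eigenvariable, choose a witness. For the other rules, extend $\rho$ arbitrarily. The right rules for inductive predicates use closedness. ∎

**Lemma 4 (Free-cut elimination [3, §2.4]).** If a sequent follows in first-order logic from the universal closures of the sequents in $\mathcal A$, it has a proof from $\mathcal A$ without cycles in which every cut formula is atomic or an instance of a formula in $\mathcal A$.

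**Lemma 5.** Suppose that a possibly infinite derivation from $\mathcal A$ satisfies the global trace condition and has finitely many distinct sequents. Then its conclusion has a proof from $\mathcal A$ that uses only inferences of this derivation.

*Proof.* Label each node by its conclusion, assumptions and trace steps. There are finitely many labels. The correct derivations of the same sequent over these labels that satisfy the global trace condition form a nonempty set of trees definable in monadic second-order logic. Every such set contains a regular tree [11]. ∎

## 4. A computable set of cut formulas

In this section we prove the first main theorem.

**Theorem 6.** Let $\Phi$ be an inductive definition set in a monadic language, and let $S$ be a provable sequent. Let $t\ge1$ be at least $t_\varphi$ for every formula $\varphi$ of $S$, and at least the depth of every term in $\Phi$. The following statements hold:

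1. $S$ has a proof in which every cut formula is atomic or has the form $\kappa(u)$, where $\kappa\in\mathcal C_t$ and $u$ is a term.
2. If $S$ is quantifier-free, it has a proof in which every cut formula is atomic.

Call the formulas allowed in (1) *basic*. A sequent is *basic* if all its formulas are basic. A derivation is *restricted* if all its cut formulas are basic.

### 4.1 The outline of the proof of Theorem 6

Assume that $S$ has a proof $\Pi$ but no restricted proof.

1. We build a structure $M$ falsifying $S$, such that the basic sequents holding in $M$ have no restricted refutation (Lemma 7).
2. We attach many trees to $M$. The resulting structure $M^+$ still falsifies $S$ (Lemma 9).
3. In $M^+$, the truth of any formula is determined by a bounded set of elements (Lemma 12).
4. We describe such sets by basic sequents and simulate $\Pi$ on these descriptions. This gives the refutation excluded in the first step.

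We use the following terms. The *colour* of an element is its $t$-type, and its *shade* is its $(t-1)$-type. A shade $\mu$ is *frequent at $a$* if $a$ has at least $t$ children of that shade. This depends only on the colour of $a$, and implies

$$\mu\text{ makes }R(f^{i+1}x)\text{ true}\iff R(f^ia)\text{ holds}\qquad(i<t).\tag{$*$}$$

A child of $a$ is *rare* if its shade is not frequent at $a$. The colour of $a$ determines the exact number of its rare children of each shade.

We regard a finite set $X$ of elements as a graph, with an edge from $x$ to $fx$ when both lie in $X$. Connectedness ignores directions. An *embedding* of $X$ is an injection that preserves colours and edges. We call $X$ a *tree with root $u$* if every element reaches $u$ inside $X$ and $fu\notin X$.

### 4.2 The structure $M$

Add infinitely many constants, and list all constants as $c_0,c_1,\dots$. Types continue to refer to the original language. An element is *named* if it is the value of a constant. We write $C_p$ for the set of values of $c_0,\dots,c_p$.

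**Lemma 7.** There is a closed $\aleph_1$-saturated structure $M$ such that:

1. $S$ is falsified by named elements;
2. every basic sequent that does not hold in $M$ is falsified by named elements;
3. the empty sequent has no restricted proof from the basic sequents that hold in $M$.

*Proof.* Call $(E,\mathcal A)$ *consistent* if $E$ is a sequent of sentences, $\mathcal A$ is a finite set of basic sequents, and $E$ has no restricted proof from $\mathcal A$. Start with $\mathcal A=\emptyset$, and obtain $E$ from $S$ by replacing free variables with new constants. This pair is consistent.

Let $(E,\mathcal A)$ be consistent, let $B(\bar x)$ be a basic sequent, and let $\bar d$ be fresh new constants. We claim that $(E\cup B(\bar d),\mathcal A)$ or $(E,\mathcal A\cup\{B\})$ is consistent, where sequents are joined side by side.

Suppose that neither is. Replacing $\bar d$ by fresh variables in the first proof and applying (Subst) gives a proof of $E\cup B(\bar x)$ from $\mathcal A$. Add $E$ to every sequent of the second proof, and put the proof just obtained above each use of the axiom $B$. The other axioms are reached by (Weak). Every infinite path eventually stays in one of the two proofs. So we have a restricted proof of $E$ from $\mathcal A$, a contradiction.

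Apply the claim to all basic sequents in turn. Consider the theory saying that every resulting $E$ is false and every resulting axiom holds. It is consistent by Lemma 4. Let $M$ be an $\aleph_1$-saturated model of it.

Statements (1) and (2) hold by construction. Every basic sequent holding in $M$ was made an axiom, and a proof uses finitely many axioms, so (3) holds. A production, read as a sequent, is cut-free provable. No instance of it can have been added to $E$, so it was made an axiom. Hence $M$ is closed. ∎

An element is *generic* if it is neither named nor on a cycle of $f$. By (2), the named elements are closed under $f$. Hence, if $a$ is generic, all elements of $T(a)=\{b\mid f^ib=a\text{ for some }i\ge0\}$ are generic. An element $u$ is *$p$-free* if $u\notin C_p$ and $f^\ell u\ne u$ for $1\le\ell\le p$.

**Lemma 8.** For each $s$ there is $p(s)\ge s$ such that, for all $p\ge p(s)$ and all $U\subseteq M$ with $|U|\le s$:

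1. if $U$ is a tree with a $p$-free root, it has an embedding in $M$ that sends the root to a generic element;
2. if $U\cap C_p=\emptyset$, it has $s+1$ embeddings in $C_p$ with pairwise disjoint images.

*Proof.* There are finitely many coloured graphs of size at most $s$, so it suffices to treat one.

(1) If the tree has no embedding with a generic root, saturation gives a $p$ for which it has no embedding with a $p$-free root.

(2) Take as many pairwise disjoint images of the graph as possible, up to $s+1$. By Lemma 7(2), we may take them named, and so inside some $C_p$. If there are fewer than $s+1$, every image meets $C_p$. ∎

### 4.3 The structure $M^+$

We build $M^+$ from disjoint *pieces*, together with a map $\pi:M^+\to M$. The only piece of *level* $0$ is $M$, on which $\pi$ is the identity.

Let $x$ lie in a piece of level $k$. For every generic $a\in M$ whose shade is frequent at $\pi x$, add infinitely many copies of $T(a)$ as pieces of level $k+1$. On each copy, $\pi$ is the copying map, and $f$ sends the root to $x$. Predicates are interpreted through $\pi$, and constants as in $M$.

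A *branch at $x$* is one of these copies together with everything attached below it.

**Lemma 9.** Every $x\in M^+$ has the colour that $\pi x$ has in $M$. The structure $M^+$ is closed, and the assignment of Lemma 7(1) falsifies $S$ in it.

*Proof.* The predicates true at $x,fx,\dots,f^tx$ agree with those for $\pi x$. This follows by induction on the distance from $x$ to $M$, using $(*)$ at roots of copies. Elements of copies and their projections are neither named nor on cycles. So $0$-types agree.

Suppose that $k$-types agree, with $k<t$. The children of $x$ in its own piece correspond to the children of $\pi x$. Every other child has a $k$-type that already occurs at least $t$ times among those. So $(k+1)$-types agree.

The colour of $x$ determines each atom $R(f^ix)$ occurring in a production. A violated production in $M^+$ would therefore project to one in $M$.

By Lemma 7(2), a colour with finitely many realizations in $M$ has only named realizations, so it gains none in $M^+$. Now Lemma 2 applies to the formulas of $S$. ∎

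Consequently, if $x$ and $x'$ have the same colour, every branch at $x$ is isomorphic to infinitely many branches at $x'$, by maps that respect pieces. We can choose such a branch disjoint from any given finite set.

**Lemma 10 (Relocation).** Let $U,V\subseteq M^+$ have at most $s$ elements each. Let $U$ be connected and disjoint from $C_{p(s)}$, and let $k$ be its least level. There is an embedding of $U$ that lowers all levels by $k$ and sends the elements of level $k$ into $C_{p(s)}\setminus V$. The other elements go into branches at those images, which can be chosen disjoint from any given finite set.

*Proof.* Since $U$ is connected, its elements of level $k$ lie in one piece, and its other elements lie in branches at them. The projection of the first part avoids $C_{p(s)}$. One of the images given by Lemma 8(2) avoids $V$. Extend that embedding to the branches. ∎

A *move* leads from $x$ to $fx$ or to a rare child of $x$. The *hull* $H_n(X)$ consists of the elements reached from $X\cup C_n$ in at most $n$ moves. Its size is bounded in terms of $|X|$ and $n$. We use the same notation for tuples and assignments.

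An *$n$-embedding of $\bar a$* is an embedding $e$ of $H_n(\bar a)$ in $M^+$ that fixes $C_n$. Its image is $H_n(e\bar a)$, since colours determine the numbers of rare children. An $(n+1)$-embedding commutes with $f$ on all of $H_n(\bar a)$, so the inverse of its restriction to $H_n(\bar a)$ is an $n$-embedding.

For finite $Y$, let $Y^*$ be the union of $Y$ and all branches at elements of $Y$ that are disjoint from $Y$.

**Lemma 11 (Witnesses).** For all $m,n$ there is $n'\ge n$ with the following property. If $\bar a,\bar b$ have length at most $m$ and $Y\supseteq H_{n'}(\bar a)$ is finite, then some $n$-embedding of $\bar a\bar b$ fixes $H_n(\bar a)$ and has its image in $Y^*$.

*Proof.* Let $X=H_{n+1}(\bar a)$, and let $Z$ consist of the elements reached from $\bar b$ in at most $n+1$ moves. Choose a bound $s\ge|X|+2|Z|$ depending only on $m,n$. Put $p=p(s)$ and $n'=n+1+2p+2s$.

We define an injection on $X\cup Z$ that is the identity on $X$ and an embedding on $Z$. This suffices, since every edge of $H_n(\bar a\bar b)$ lies within $X$ or within $Z$. Treat the components $U$ of $Z$ in turn. All branches are chosen disjoint from $Y$, $Z$ and the earlier images.

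*Case 1: $U$ avoids $X\cup C_p$.* Apply Lemma 10, with $V$ consisting of $X$, $Z$ and the earlier images.

*Case 2: $U$ meets $X\cup C_p$.* Start with the elements of $U$ that lie in $X\cup C_p$ or on a cycle of length at most $p$. Let $W$ be their closure under moves inside $U$.

Any two elements of $U$ have a common forward iterate, reached inside $U$. So the cyclic starting elements are reached from $X\cup C_p$ in at most $s+p$ moves, and $W\subseteq H_{n'}(\bar a)$. For the same reason, every element of $U$ reaches $W$ inside $U$. Hence $U\setminus W$ is a disjoint union of trees. The root $u$ of each tree is $p$-free and is a non-rare child of an element of $W$.

Fix $W$ pointwise. For each of these trees, apply Lemma 8(1) to the projection of its part in the piece of $u$. This embeds that part in some $T(a)$, where $a$ is generic and has the colour of $u$. The shade of $a$ is frequent at $fu$, so we can place that part in a new copy of $T(a)$ at $fu$. The rest of the tree lies in branches at that part. Send these to isomorphic branches at the images. ∎

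**Lemma 12.** For every formula $\varphi(\bar x)$ and all sufficiently large $n$, if $M^+\models\varphi(\bar a)$ and $e$ is an $n$-embedding of $\bar a$, then $M^+\models\varphi(e\bar a)$.

*Proof.* We use induction on $\varphi$, written with $\neg,\wedge,\exists$. For an atom, take $n$ so large that $C_n$ contains its constants and the hull contains the values of its subterms. For a conjunction, take the larger bound. For a negation, add one to the bound and use the inverse embedding.

For $\exists y\,\psi$, take $n$ for $\psi$ and then $n'$ from Lemma 11. Put $Y=H_{n'}(\bar a)$. By that lemma and the induction hypothesis, there is a witness $b$ with $H_n(\bar ab)\subseteq Y^*$. An $n'$-embedding $e$ of $\bar a$ extends to this hull: send the finitely many branches involved to distinct isomorphic branches, attached at the corresponding elements of $eY$ and disjoint from $eY$. The induction hypothesis gives a witness for $e\bar a$. ∎

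### 4.4 Diagrams

A finite set $X\subseteq M^+$ is *anchored* if $fx\in X$ for all $x\in X\setminus M$. This holds exactly when every component of $X$ meets $M$. Hulls of anchored sets are anchored.

Fix a bound $s^*$ on the sizes of all sets considered below. Take $p\ge p(s^*)$ so large that $C_p$ contains $f^ic$ for all original constants $c$ and all $i\le s^*+t$.

The *diagram* $B(X)$ of an anchored set $X$ is a basic sequent with a variable $v_x$ for each $x\in X$. Its antecedent contains:

- $\kappa(v_x)$ for the colour $\kappa$ of $x$, and $P(v_x)$ for each inductive $P$ true of $x$;
- $fv_x=v_y$ when $fx=y$ and $x,y$ lie in the same piece;
- $v_x=c_i$ when $x$ is the value of $c_i$ and $i\le p$.

Its succedent contains:

- $v_x=v_y$ for distinct $x,y$ in the same piece;
- $v_u=c_i$ for $i\le p$, and $f^\ell v_u=v_u$ for $1\le\ell\le p$, whenever $u$ is the root of a copy.

No formula relates different pieces. The assignment $v_x\mapsto\pi x$ falsifies $B(X)$ in $M$.

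An *expansion* of $X$ is a finite restricted derivation of $B(X)$ whose open leaves are basic sequents holding in $M$ or diagrams $B(X')$. Each such $X'$ comes with a level-preserving embedding $e:X\to X'$ that fixes $X\cap C_p$, and with a trace from every $P(v_x)$ to $P(v_{ex})$.

**Lemma 13.** Let $X$ be anchored, $x\in X$ and $i\le p$. For each of the following conditions, there is an expansion in which every $X'$ satisfies it.

1. $X'$ adds $c_i$ to $eX$.
2. $X'$ adds $f(ex)$ to $eX$.
3. $X'$ adds the rare children of $ex$ to $eX$.
4. For a given inductive $P$ true of $x$, some production instance in $M^+$ has true assumptions and conclusion $P(ex)$. The set $X'$ adds to $eX$ only values of its subterms, including those of its variables and of all subterms of its conclusion. For each inductive assumption $P'(y)$, either $y$ has lower level than $x$, or $y\in X'$ has the same level and there is a progressing trace from $P(v_x)$ to $P'(v_y)$.

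*Proof.* Working upwards and keeping $B(X)$, we first introduce new terms and allot each to a piece.

For (1), allot $c_i$ to $M$. For (2), allot $fv_x$ to $M$ if $x\in M$; otherwise there is nothing to do. For (3), decompose the existential conjuncts of $\kappa(v_x)$ for the shades that are not frequent. Allot the eigenvariables to the piece of $x$.

For (4), apply (Case) to $P(v_x)$ and consider each production. If $x\in M$, allot all its subterms to $M$. Otherwise let $u=f^kx$ be the root of the copy containing $x$.

- If the conclusion is $P(f^jc)$, the antecedent implies $v_u=f^{j+k}c$. The sequent then holds in $M$ by the choice of $p$.
- If the conclusion is $P(f^jy_0)$, allot the subterms $f^\ell y_0$ with $\ell\le j+k$ to the piece of $x$. Ignore those with $\ell>j+k$. Allot all other subterms to $M$.

Give each allotted term $w$ a variable, by cutting on $w=w$ and using (Subst). Weaken away non-basic formulas. Then cut on each of the finitely many formulas that could occur in a diagram with these variables.

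Consider a resulting sequent that does not hold in $M$, and let $\sigma$ falsify it. On the variables allotted to each piece, $\sigma$ gives an embedding of that part of $X$ in $M$, together with the new elements. For the piece $M$, use these values as they are.

For a copy with root $u$, the values form a tree with the $p$-free root $\sigma(v_u)$. By Lemma 8(1), this tree embeds in some $T(a)$, where $a$ is generic and has the colour of $u$. Proceeding by increasing level, place it in an unused copy of $T(a)$ at $e(fu)$. Such a copy exists because $e(fu)$ has the colour of $fu$.

This defines $e$ and $X'$. The cuts have put every formula of $B(X')$ on its correct side. We reach $B(X')$ by using (=L) to replace terms and duplicate variables, followed by (Weak) and renaming. These steps preserve the required traces.

In (4), the assumptions are true in $M^+$ because their truth depends only on the colours of the variables' values. The edges leading to $ex$ are preserved, so the conclusion is $P(ex)$. The ignored subterms take values beyond the root of the copy, and hence at lower levels. ∎

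### 4.5 The proof of Theorem 6

*Proof of (1).* Let $m$ bound the number of free variables in a sequent of $\Pi$. Choose $n$ such that Lemma 12 holds for all formulas of $\Pi$, $n$ bounds the depth of their terms, and $C_n$ contains the original constants. Let $s$ be twice a bound on $|H_n(\bar a)|$ for tuples of length at most $m$. Choose $n'\ge p(s)$ as in Lemma 11. These numbers and $\Phi$ bound the sizes of all sets below, which fixes $s^*$. Take $p\ge n'$ in the definition of diagrams.

A *state* $(\nu,\rho)$ consists of a node $\nu$ of the tree-unfolding of $\Pi$ and an assignment to its free variables, such that $\rho$ falsifies $\nu$ in $M^+$ and $H_n(\rho)$ is anchored. Its diagram is $B(H_n(\rho))$. We derive this diagram from basic sequents holding in $M$ and from diagrams of states at the assumptions of $\nu$.

*Step 1: expand.* If the rule at $\nu$ is (Case), first apply Lemma 13(4) to the value of its principal formula. In every case, apply Lemma 13(1)–(3) repeatedly to expand the current set to its $n'$-hull $Y$. On each branch, replace $\rho$ and the production instance by their images. By Lemma 12, $\rho$ still falsifies $\nu$. The production instance remains correct, since its colours and edges are preserved.

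*Step 2: choose an assumption.* For (Case), the production instance gives an assumption $\nu'$ and a falsifying assignment $\rho'$ with $H_n(\rho')\subseteq Y$.

For the other rules, take $\nu'$ and $\rho'$ from Lemma 3. By Lemmas 11 and 12, we may arrange that $H_n(\rho')\subseteq Y^*$. This does not change the values of traced atoms, which lie in $H_n(\rho)$.

*Step 3: anchor.* Apply Lemma 10 to each component of $H_n(\rho')$ that misses $M$, avoiding the other components and the earlier images. Together with the identity on the remaining components, this is an $n$-embedding. It yields a state $(\nu',\rho'')$ whose hull $X'$ lies in $Y^*$. Every moved element has its level strictly lowered.

*Step 4: reach the new diagram.* The part of $B(X')$ concerning $X'\cap Y$ is contained in $B(Y)$. The remaining part $B'$ has separate variables and does not hold in $M$. By Lemma 7(2), some constants $\bar d$ falsify it. Starting from $B(Y)$, cut on the sentences of $B'(\bar d)$. Every branch that puts one of them on the wrong side holds in $M$. On the remaining branch, (Weak) and (Subst) lead to $B(X')$.

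Lemma 9 gives a state at the root of $\Pi$. Its diagram does not hold in $M$, so the empty sequent is derived from it as in Step 4. Iterating Steps 1–4 gives a possibly infinite restricted derivation of the empty sequent from basic sequents holding in $M$.

Its sequents have bounded size. Use a fixed finite stock of variables, and fix one choice of $\bar d$ for each of the finitely many $B'$. Then only finitely many sequents occur.

An infinite path in this derivation determines an infinite path in $\Pi$, which has an infinitely progressing trace. Follow the values of the traced atoms through the states. Their levels never increase, so they are eventually constant. From then on, Step 3 never moves the traced value, and Lemma 13(4) reproduces every progress point. So the global trace condition holds.

Lemma 5 now contradicts Lemma 7(3). ∎

*Proof of (2).* Let "basic" mean atomic, and let both colours and shades be $0$-types. Represent a colour in a sequent by its true atoms on the left and its false atoms on the right. Take $(*)$ as the definition of frequency. There are then no rare children, so Lemma 13(3) is not needed.

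In Lemma 9, only the argument for $0$-types is needed for colours and closedness. The quantifier-free sequent $S$ remains false because $M$ is a substructure of $M^+$. The rest of the proof is unchanged. ∎

### 4.6 Corollaries of Theorem 6

**Corollary 14.** In a monadic language, one can compute from $\Phi$ and $\Gamma\vdash\Delta$ a finite set $\Xi$ of logically valid sentences such that $\Gamma\vdash\Delta$ is provable if and only if $\Xi,\Gamma\vdash\Delta$ is cut-free provable.

*Proof.* Let $\Xi$ contain $\forall\bar x(\psi\to\psi)$, where $\psi$ ranges over $\mathcal C_t$, the atoms $R(x)$, and $x=y$. With $\Xi$ in every antecedent, $(\forall\mathrm L)$ and $(\to\mathrm L)$ replace each basic cut. Conversely, $\Xi$ can be removed by cuts. ∎

A proof of a sequent of atoms that has only atomic cuts contains only atoms. This gives the following.

**Corollary 15.** In a monadic language, $\mathrm{CLKID}^\omega$ is conservative over the base system $\mathrm C\mathcal B^\omega$ of [9], whose formulas are all atomic.

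## 5. Undecidability of provability

In this section we prove the second main theorem. Fix an effectively inseparable pair $J_0,J_1$ of recursively enumerable sets.

**Theorem 16.** There are a monadic language, an inductive definition set $\Phi$, a finite set $\Theta$ of universal sentences, and a computable sequence of finite sets $\Gamma_n$ of closed atoms, such that the following statements hold for $S_n=(\Theta,\Gamma_n\vdash\ )$:

1. Every $S_n$ is valid.
2. If $n\in J_0$, then $S_n$ is cut-free provable.
3. If $n\in J_1$, then $S_n$ is not provable, even with cuts.

### 5.1 The outline of the proof of Theorem 16

The sequent describes a comb. The spine carries two interleaved words, and each letter has a tooth. Two inductive atoms can be unfolded together down a tooth and back up. In a standard structure they return to their starting point, which gives a circular derivation.

A cyclic proof cannot remember the whole tooth. It knows only that both atoms return to some common position with the same letter. The productions make one atom circular if that position is too late, and the other if it is too early. Avoiding both forces the two words to agree.

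### 5.2 The construction

Consider a finite directed graph in which each vertex has a *kind*, $A$ or $B$, and a *letter*. Some vertices without successors are *final*. For a path, let $\alpha$ and $\beta$ be the words spelled by its $A$-vertices and its $B$-vertices. The path is *coherent* if one of these words is a prefix of the other.

**Lemma 17.** There are such a graph and a computable sequence of paths $w_n$, each beginning with a $B$-vertex, such that:

1. on every path, adjacent letters of $\alpha$ differ, and so do adjacent letters of $\beta$;
2. if $n\in J_0$, then $w_n$ has finitely many coherent extensions, and none contains a final vertex;
3. if $n\in J_1$, then some extension of $w_n$ ends in a final vertex and has $\alpha=\beta$.

This is a standard simulation of a queue machine, given in Appendix B.

The language has one constant $c$. Its ordinary predicates are $A$, $B$, $\mathrm{Spine}$, $\mathrm{Tooth}$, $\mathrm{Leaf}$, a predicate $V_v$ for each vertex, and a predicate $G_\lambda$ for each letter. Its inductive predicates are $D_i,U_i$ for $i=1,2$, and $I_K,O_K$ for $K\in\{A,B\}$. Write $\bar K$ for the other kind. The productions are:

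$$\begin{array}{ll}
\text{(p1)}&\mathrm{Tooth}(y),\,D_i(y)\Rightarrow D_i(fy)\\
\text{(p2)}&\mathrm{Leaf}(x),\,U_i(x)\Rightarrow D_i(x)\\
\text{(p3)}&\mathrm{Tooth}(x),\,U_i(fx)\Rightarrow U_i(x)\\
\text{(p4)}&A(x),\,I_A(x)\Rightarrow U_1(x)\\
\text{(p5)}&\mathrm{Spine}(y),\,B(fy),\,I_B(y)\Rightarrow U_1(fy)\\
\text{(p6)}&A(x),\,O_A(fx)\Rightarrow U_2(x)\\
\text{(p7)}&B(x),\,O_B(x)\Rightarrow U_2(x)\\
\text{(p8)}&\Rightarrow I_K(c)\qquad\text{and}\qquad\Rightarrow O_K(c)\\
\text{(p9)}&\mathrm{Spine}(y),\,K(fy),\,I_K(y),\,D_1(fy)\Rightarrow I_K(fy)\\
\text{(p10)}&\mathrm{Spine}(y),\,\bar K(fy),\,I_K(y)\Rightarrow I_K(fy)\\
\text{(p11)}&K(x),\,O_K(fx),\,D_2(x)\Rightarrow O_K(x)\\
\text{(p12)}&\bar K(x),\,O_K(fx)\Rightarrow O_K(x)
\end{array}$$

The set $\Theta$ consists of the universal closures of the following.

- (t1) The formulas $x=c$, $A(x)$, $B(x)$, $\mathrm{Tooth}(x)$ are pairwise exclusive, and so are the $G_\lambda(x)$. Also $\mathrm{Leaf}(x)\to\mathrm{Tooth}(x)$ and $\mathrm{Spine}(x)\leftrightarrow x=c\vee A(x)\vee B(x)$.
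- (t2) $V_v(x)\to K(x)\wedge G_\lambda(x)$, where $v$ has kind $K$ and letter $\lambda$. If $v$ is not final, $V_v(x)\to\bigvee_{v\to v'}V_{v'}(fx)$, where an empty disjunction is false.
- (t3) $\mathrm{Tooth}(x)$ implies each of $\mathrm{Tooth}(fx)\vee A(fx)\vee B(fx)$, $\neg\mathrm{Leaf}(fx)$, and $G_\lambda(x)\leftrightarrow G_\lambda(fx)$ for all $\lambda$.
- (t4) $f$ is injective on $\mathrm{Spine}$, and injective on $\mathrm{Tooth}$.
- (t5) $A(x)\vee B(x)\to D_1(x)\wedge D_2(x)$.
- (t6) $x=y\to x=y$, and $R(x)\to R(x)$ for each ordinary $R$.

For $w_n=v_1\cdots v_k$, let $\Gamma_n=\{V_{v_j}(f^jc)\mid1\le j\le k\}$. We write $s_j$ for $f^jc$.

*Proof of Theorem 16(1).* Suppose that a standard structure satisfies the antecedent. Then $B(s_1)$ and $D_2(s_1)$ hold. Read a derivation of $D_2(s_1)$ from its conclusion. It uses (p1) some number $k\ge1$ of times, and then (p2). By (t1), it must continue with $k$ uses of (p3), reaching $U_2(s_1)$, and then with (p7) and (p11). So it properly contains a derivation of $D_2(s_1)$. This is impossible for a shortest derivation. ∎

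### 5.3 The proof of Theorem 16(2)

Let $v_1\cdots v_N$ be a path. Its *positions* $1,\dots,N$ inherit kinds and letters. Add two targets $\infty_A,\infty_B$ of the indicated kinds, later than every position. A *linking* $g$ sends each position either to a position with the same letter or to one of these two targets.

For a target $z$ of kind $A$, let $\mathrm{Pre}(z)$ be the set of $A$-positions $\le z$. For $z$ of kind $B$, let it be the set of $B$-positions $<z$. Let $\mathrm{Post}(z)$ consist of the remaining positions of the kind of $z$. The *graph of $g$* has the edges

$$D_1(s_j)\to D_1(s_l)\quad(l\in\mathrm{Pre}(gj)),\qquad D_2(s_j)\to D_2(s_l)\quad(l\in\mathrm{Post}(gj)).$$

**Lemma 18.** If some linking has an acyclic graph, the path is coherent.

*Proof.* If $gj$ had the kind of $j$, there would be a loop. So $g$ changes kinds.

List the $A$-positions as $a_1<a_2<\cdots$ and the $B$-positions as $b_1<b_2<\cdots$. Write $ga_j=b_{\gamma(j)}$ and $gb_l=a_{\delta(l)}$, allowing the value $\infty$.

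There is a $D_1$-edge from $a_j$ to $b_l$ exactly when $l<\gamma(j)$, and one in the opposite direction exactly when $j\le\delta(l)$. The $D_2$-edges have the complementary conditions. Since there is no cycle of length two,

$$\gamma(j)\le l\iff j\le\delta(l).$$

In particular, $\gamma$ and $\delta$ are monotone. By Lemma 17(1), neither takes the same finite value at adjacent arguments.

We show that $\gamma(j)=j$ for $j\le\min(|\alpha|,|\beta|)$. The case $j=1$ follows from $1\le\delta(1)$. Suppose that $\gamma(j)=j$ and that $j+1$ is in range. Then $\gamma(j+1)>j$, so $\delta(j)=j$. Hence $\delta(j+1)\ge j+1$, which gives $\gamma(j+1)=j+1$. Since $g$ preserves letters, the path is coherent. ∎

*Proof of Theorem 16(2).* We keep $\Theta$ in every antecedent. By (t6), we can distinguish cases on equations and ordinary atoms without (Cut). Cases that contradict $\Theta$ in first-order logic have finite cut-free proofs, and we omit them.

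Use (t2) to extend $w_n$ until it becomes incoherent. By Lemma 17(2), this gives finitely many cases. By (t5), it remains to prove, for an incoherent path $v_1\cdots v_N$, the sequent

$$\Sigma:\qquad\Theta,\ \{V_{v_j}(s_j),\,D_1(s_j),\,D_2(s_j)\mid1\le j\le N\}\ \vdash .$$

A *probe at $j$* is the following derivation. It keeps all formulas of $\Sigma$. Let $\lambda$ be the letter of $j$.

*Going down.* Unfold $D_1(s_j)$ and $D_2(s_j)$. Only (p1) applies, and (t4) identifies the two children. After weakening, the extra formulas are $\mathrm{Tooth}(y),G_\lambda(y),D_1(y),D_2(y)$.

Make this sequent a companion and unfold both new inductive atoms. By (t3), either both use (p1) or both use (p2). In the first case, (t3), (t4) and (Subst) lead back to the companion.

*Going up.* In the second case we have $\mathrm{Tooth}(y),G_\lambda(y),U_1(y),U_2(y)$. Make this another companion and unfold both atoms, necessarily by (p3). If $\mathrm{Tooth}(fy)$ holds, return to this companion. Otherwise $z=fy$ satisfies $K(z),G_\lambda(z),U_1(z),U_2(z)$ for some kind $K$.

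*Returning to a known position.* Suppose that $z=s_l$ with $1\le l\le N$. Then $l$ has letter $\lambda$, and we put $gj=l$. Unfold $U_1(s_l)$ and $U_2(s_l)$ by (p4)–(p7). Follow $I_K$ backwards to $c$, using (t4), and follow $O_K$ forwards through $s_N$. This produces $D_1(s_k)$ for every $k\in\mathrm{Pre}(l)$, and $D_2(s_k)$ for every $k\in\mathrm{Post}(l)$.

*Returning elsewhere.* Suppose that $z$ differs from $s_1,\dots,s_N$, and put $gj=\infty_K$. Unfolding $U_1(z)$ gives $\mathrm{Spine}(y),I_K(y)$ for some $y$ different from $s_0,\dots,s_{N-1}$. Make the sequent recording these facts a third companion.

If $y\ne s_N$, unfolding $I_K(y)$ gives a child with the same properties, and we return to this companion. If $y=s_N$, follow $I_K$ backwards to $c$. This produces $D_1(s_k)$ for every $k\in\mathrm{Pre}(\infty_K)$.

End the probe by weakening to $\Sigma$. The probe has a progressing trace for every edge leaving $D_1(s_j)$ or $D_2(s_j)$ in the graph of $g$. It also has a constant trace on every $D_i(s_k)$.

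A *round* consists of probes at $1,\dots,N$. Link the buds at its end to its beginning. This completes a finite cut-free derivation.

An infinite path that eventually stays in an inner loop has an infinitely progressing trace on $D_1$, $U_1$ or $I_K$. Any other infinite path completes infinitely many rounds, and some linking $g$ is the outcome of infinitely many of them. By Lemma 18, its graph has a cycle. Follow one edge of that cycle in each round with outcome $g$, and use constant traces otherwise. This trace progresses infinitely often. ∎

### 5.4 The proof of Theorem 16(3)

Let $v_1\cdots v_N$ be the path from Lemma 17(3). Define a structure $M$ as follows.

The spine is an $f$-cycle $c=s_0,s_1,\dots,s_N$. For $j\ge1$, the element $s_j$ satisfies $V_{v_j}$ and has the kind and letter of $v_j$. Each such element $x$ has two rays:

- an *upper ray* $x^1,x^2,\dots$, with $fx^1=x$ and $fx^{k+1}=x^k$;
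- a separate *lower ray* $x_0,x_1,\dots$, with $fx_k=x_{k+1}$ and $\mathrm{Leaf}(x_0)$.

We call $k$ the *coordinate*. All elements of both rays satisfy $\mathrm{Tooth}$ and have the letter of $x$. The predicates $D_i,U_i$ hold everywhere except at $c$, and $I_K,O_K$ hold exactly on the spine. By inspection, $M$ is closed and satisfies $\Theta,\Gamma_n$.

List the $A$-elements as $a_1,a_2,\dots$ and the $B$-elements as $b_1,b_2,\dots$, in spine order. Let $g$ exchange $a_j$ and $b_j$. Since $\alpha=\beta$, it preserves letters.

Call a true inductive atom a *fact*. Form a graph on the spine facts. It has an edge from each $D_i(x)$ to $U_i(gx)$, and edges from every other fact to the inductive assumptions of its unique applicable production instance.

The $I$- and $O$-edges stop at $c$, so a cycle must contain a $D$-fact. Order the elements as $a_1<b_1<a_2<b_2<\cdots$. Along a path in this graph, successive $D_1$-facts strictly descend, successive $D_2$-facts strictly ascend, and no path contains both. The graph is therefore acyclic. Choose natural numbers $r(F)$ that decrease along its edges, and let $h$ exceed them all.

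Assume that $S_n$ has a proof $\Pi$. Let $m\ge1$ bound the number of free variables in its sequents. Let $t$ be at least $t_\varphi$ for all its formulas, and at least the depth of all its terms. Put $L=(m+3)^2t$.

We label the facts by pairs of natural numbers, ordered lexicographically. A spine fact $F$ gets $(r(F),4L)$ if it is a $D$-fact, and $(r(F),0)$ otherwise. Define

$$\mathrm{out}(F,k)=\bigl(r(F),\,\max(4L-k,\,L+1)\bigr),\qquad
\mathrm{in}(F,k)=\begin{cases}(r(F),k)&\text{if }k\le L,\\ (h,k)&\text{if }k>L.\end{cases}$$

The facts at coordinate $k$ are labelled as follows.

| | $D_i$ | $U_i$ |
|---|---|---|
| upper ray of $x$ | $\mathrm{out}(D_i(x),k)$ | $\mathrm{in}(U_i(x),k)$ |
| lower ray of $x$ | $\mathrm{in}(D_i(x),k)$ | $\mathrm{out}(U_i(gx),k)$ |

**Lemma 19.** Every fact on the spine, or at a coordinate at most $3L-2$, is the conclusion of a production instance whose assumptions are true and whose inductive assumptions have smaller labels.

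*Proof.* For spine facts other than $D_i$, this is the choice of $r$. For $D_i$ at a leaf, use (p2) and $r(U_i(gx))<r(D_i(x))$. For the remaining facts, use (p1) or (p3). They move a spine $D$-fact or an out-labelled fact to the next coordinate. They move an in-labelled fact to the previous coordinate or onto the spine. In each case the label decreases. ∎

Call an assignment *short* if all its values on rays have coordinates at most $2L$.

**Lemma 20.** An assignment falsifying a sequent of $\Pi$ can be replaced by a short falsifying assignment without increasing the label of any inductive atom in the antecedent.

*Proof.* Link two values if they lie on the same ray at distance at most $t$, and call the connected classes *clusters*. A cluster has diameter at most $(m-1)t$. If it has a coordinate above $2L$, all its coordinates exceed $L+t$.

If such a cluster lies on the upper ray of $x$, move it to the lower ray of $x$. If it lies on the lower ray of $x$, move it to the upper ray of $gx$. Preserve distances and the direction of $f$.

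There is room for the move. The coordinates in $(2t,L-t]$ contain $m+1$ disjoint intervals of length $(m+3)t$. One of these contains no value of the assignment. Place the cluster there, at distance greater than $t$ from every other value.

All elements with coordinates above $t$ on rays with the same letter have the same $t$-type. Both before and after the move, an equation $f^ia=f^jb$ with $i,j\le t$ and $a$ in the cluster requires $b$ to be in the cluster. Such equations are preserved. By Lemma 2, the new assignment falsifies the sequent.

An affected fact moves from a coordinate above $L$ to one at most $L$. By the table, a label $\mathrm{out}(F,k)$ becomes $\mathrm{in}(F,k')$ for the same $F$, which is smaller. An in-label with first component $h$ becomes an out-label, which is also smaller. Repeat until the assignment is short. ∎

*Proof of Theorem 16(3).* The structure $M$ falsifies the root of $\Pi$. We follow a path with short falsifying assignments. At (Case), the principal fact lies on the spine or has coordinate at most $2L+t$, so Lemma 19 selects an assumption. At every other rule, use Lemma 3. After each step, apply Lemma 20.

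The path never reaches an axiom, so it is infinite. Labels do not increase along its traces, and they decrease at every progress point. No trace progresses infinitely often, contrary to the global trace condition. ∎

### 5.5 A corollary of Theorem 16

**Corollary 21.** For the language and the definition set of Theorem 16, the following statements hold:

1. Validity is decidable.
2. Every set of provable sequents that contains all cut-free provable sequents is undecidable.
3. Provability and cut-free provability are both $\Sigma^0_1$-complete.

*Proof.* (1) Unary inductive predicates are definable in monadic second-order logic. Standard countermodels can be taken countable, because every fact has a finite derivation. The monadic second-order theory of one unary function on countable domains is decidable [10].

(2) The indices $n$ for which $S_n$ lies in such a set separate $J_0$ from $J_1$.

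(3) Both sets are recursively enumerable, since the global trace condition is decidable [2]. A recursively enumerable separator of an effectively inseparable pair is creative, and hence complete [12]. ∎

## 6. Conclusions and discussion

We have shown that restricting to monadic languages recovers control of the cut formulas, but not decidability. The table summarizes the results for these languages. "No" means that the property fails for some definition set.

| Property | Answer |
|---|---|
| Cuts can be eliminated | No [9] |
| Instances of a finite set computed from the goal and $\Phi$ suffice as cuts | Yes (Theorem 6) |
| Atomic cuts suffice for quantifier-free goals | Yes (Theorem 6) |
| Validity is decidable | Yes [10] |
| Every valid sequent is provable | No (Theorem 16) |
| Provability is decidable under some restriction of cuts | No (Corollary 21) |

Together, the theorems locate the difficulty of proof search in monadic languages. The cut formulas can be listed in advance, up to substitution. The size of the sequents that must be retained has no computable bound in general: such a bound would leave finitely many sequents up to renaming, and the tree language in the proof of Lemma 5 could then be tested for emptiness.

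Two questions remain. First, the size of $\mathcal C_t$ is non-elementary, and its members need not be presumable from the goal. So we have not settled Oda and Kimura's narrower question about presumable cuts. Second, Theorem 16 uses universal assumptions, notably the injectivity axioms (t4). We do not know whether provability with cuts is decidable for sequents of atoms in monadic languages.

## Appendix A. The proof of Lemma 2

Rewrite $\varphi$ so that its atoms have the forms $R(x)$, $x=c$, $x=y$ and $fx=y$. Let it have $m$ free variables and quantifier rank $q$. Put $d_0=1$, $d_{j+1}=2d_j+1$ and $t_\varphi=(m+q+1)(d_q+1)$.

Write $\bar a\approx_d\bar b$ if the two conditions of the lemma hold for $i,j\le d$ and for $d$-types. The relation $\approx_1$ preserves atoms. By symmetry, it suffices to prove the following for tuples of length at most $m+q$ and for $2d+1\le d_q$: if $\bar a\approx_{2d+1}\bar b$ and $a\in M$, then $\bar aa\approx_d\bar bb$ for some $b\in N$.

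Let $A_k=\{f^ia_l\mid i\le k\}$, and define $B_k$ likewise. The map $\eta(f^ia_l)=f^ib_l$ is a bijection from $A_{2d+1}$ to $B_{2d+1}$. It preserves $(2d+1)$-types and commutes with $f$ on $A_{2d}$.

If $a,fa,\dots,f^da$ all lie in $A_{2d}$, take $b=\eta a$. Otherwise let $s\le d$ be the largest number for which $u=f^sa\notin A_{2d}$. Choose $u'\notin B_{2d}$ with the $2d$-type of $u$, and with $fu'=\eta(fu)$ if $s<d$. This is possible because $|A_{2d}|<t$. If $s=d$, use the global counts. If $s<d$, use the counts of children of $fu$ and $\eta(fu)$; the map $\eta$ matches those lying in $A_{2d}$ and $B_{2d}$.

Descend $s$ steps from $u'$ to an element $b$, choosing children so that $f^{s-i}b$ and $f^{s-i}a$ have the same $(2d-i)$-type.

For $i\le s$ we have $f^ia\notin A_d$ and $f^ib\notin B_d$, since otherwise $u\in A_{2d}$ or $u'\in B_{2d}$. For $s<i\le d$ we have $f^ib=\eta(f^ia)$. Finally, equations between iterates of $a$ are determined by their $0$-types, and likewise for $b$. Hence $\bar aa\approx_d\bar bb$. ∎

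## Appendix B. The proof of Lemma 17

A deterministic queue machine repeatedly removes the first symbol of its queue, changes state, and appends a possibly empty word. It can simulate a Turing machine by rotating the tape contents and an end marker through the queue.

Hence there are a fixed machine and computable nonempty input words with the following behaviour. The queue is nonempty until the machine halts. For $n\in J_0$, it halts in a rejecting state. For $n\in J_1$, it erases its queue and halts in an accepting state. These two states have no transitions, and neither is initial.

For each transition $(q,a)\mapsto(q',u)$, take a chain consisting of an $A$-vertex with letter $a$, followed by $B$-vertices spelling $u$. Connect its last vertex to the first vertices of all chains for $q'$. Declare that last vertex final if $q'$ is accepting.

For the input, take two $B$-vertices for each symbol, one *inner* and one *last*. Inner vertices lead to all input vertices. Last vertices lead to the chains for the initial state. Let $w_n$ spell the input and end in a last vertex.

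Along the actual run, $\alpha$ lists the symbols removed and $\beta$ lists the symbols inserted. Entering a chain for the wrong first symbol makes the path incoherent, and it then stays incoherent. So the coherent extensions of $w_n$ are exactly those that follow the actual run. This proves (2) and (3).

For (1), let each vertex also record the parities of the numbers of $A$- and $B$-vertices visited so far, and add the parity for its own kind to its letter. On extensions of $w_n$, the $j$-th letters of $\alpha$ and $\beta$ receive the same parity, so (2) and (3) are unaffected. ∎
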